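# On the Abs-smooth Frank-Wolfe Method without Global Subproblem Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abs-smooth Frank-Wolfe method (ASFW) requires a global minimizer of a nonconvex piecewise linear model in every iteration. We show that this combinatorial step can be avoided on polytopes under the linear independence kink qualification. A variant with at most two linear programs per iteration reduces the average of the exact generalized Frank-Wolfe gaps at the rate $\mathcal O(1/\sqrt t)$, and all its accumulation points are first-order minimal. The latter property can fail for ASFW itself, even with global solves.

We also answer two conjectures of Kreimeier, Pokutta, Walther and Woodstock. First, ASFW with local solves can converge to a noncritical point of a linear function, but it converges to a first-order minimal point on nondegenerate problems over polytopes. Such problems are generic for sufficiently smooth data. Second, with step sizes $2/(t+2)$ and global solves, a weighted average of the gaps is asymptotically $\mathcal O(1/t)$ for every tame abs-smooth function on a polytope, with no convexity or kink qualification. Among semialgebraic compact convex sets, only polytopes have this property.

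## 1 Introduction

We consider the problem
$$\min_{x\in C} f(x),\tag{1}$$
where $f$ is abs-smooth, that is, composed of smooth operations and absolute values. Unless stated otherwise, the smooth operations are $\mathcal C^2$ and $C\subset\mathbb R^n$ is a polytope of diameter $D>0$. A point $x\in C$ is *first-order minimal* if $f'(x;v-x)\ge0$ for all $v\in C$.

Kreimeier, Pokutta, Walther and Woodstock [12] proposed to treat (1) by a Frank-Wolfe method built on Griewank's piecewise linear model $\Delta f(x;\cdot)$. Their algorithm ASFW is
$$v_t\in\operatorname*{arg\,min}_{v\in C}\Delta f(x_t;\alpha_t(v-x_t)),\qquad x_{t+1}=x_t+\alpha_t(v_t-x_t).\tag{2}$$
Its progress is measured by the *generalized Frank-Wolfe gap*
$$G(x,\alpha)=\max_{v\in C}\frac{-\Delta f(x;\alpha(v-x))}{\alpha},\qquad G_t=G(x_t,\alpha_t).$$
For $\alpha_t=1/\sqrt{1+t}$ they proved that the average gap is $\mathcal O(1/\sqrt t)$, as in the smooth nonconvex case [13].

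The difficulty lies in (2). The model can have exponentially many linear pieces, and even testing first-order minimality is co-NP-hard in general [18]. The implementation in [12] therefore uses an adapted active signature method (AASM), which solves one linear program (LP) per visited piece and stops at a local minimizer. The first of these LPs alone is shown there to be insufficient. Three questions remain from that work:

1. Can partial solutions of (2) produce first-order minimal points?
2. Are local minimizers enough, as its authors conjecture?
3. Do the steps $2/(t+2)$ give the rate $\mathcal O(1/t)$, which they conjecture and also observe on nonconvex examples?

We answer them as follows.

- **Two LPs suffice under the kink qualification** (Theorem 2.5). Suppose that the linear independence kink qualification (LIKQ) holds on $C$. Algorithm 1 solves at most two LPs per iteration, and its accumulation points are first-order minimal. It never computes $G_t$, yet the average of these exact gaps is $\mathcal O(1/\sqrt t)$. The constant is polynomial in one condition number and does not otherwise depend on the number of pieces. No strict complementarity is needed.
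- **The conjecture on local minimizers is false in general and true generically** (Section 3). It fails for an abs-smooth form of $f(x)=-x$. Under LIKQ alone, even global solves can lead to a limit that is not first-order minimal. On nondegenerate problems, local solves give convergence to a first-order minimal point and retain the rate for the exact gap.
- **The rate $\mathcal O(1/t)$ holds for tame functions on polytopes** (Theorem 4.3). Tame functions include those whose smooth operations are analytic or semialgebraic. The bound is asymptotic and concerns a weighted average of the gaps, hence also the smallest gap so far. It holds for ASFW with global solves without further assumptions, for Algorithm 1 under LIKQ, and for local solves on nondegenerate problems. On every other semialgebraic compact convex set, it fails for some quadratic (Proposition 4.4).

The closest work on ASFW is by Tadinada, Pokutta and Walther [17]. They prove the rate $\mathcal O(1/t)$ for convex $f$ and allow inexact solves, which must still be within $\mathcal O(\alpha_t^2)$ of the global model minimum. Vladarean et al. [20] treat composite problems with convex subproblems.

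LIKQ and the multiplier test for first-order minimality are due to Griewank and Walther [5], and switching pieces according to this test is the idea of their active signature method [6]. Abs-smooth problems are closely related to programs with complementarity constraints [7]. For the latter, methods that switch branches have been studied by Fukushima and Tseng [2], who use nearly active linear complementarity constraints, by Giallombardo and Ralph [3], and by Nurkanović and Leyffer [14], who solve nonlinear programs on the branches. Algorithm 1 belongs to this tradition. What is new, to our knowledge, is the control of the global model minimum by two LPs and the resulting complexity bound. Our genericity argument follows the standard pattern of [10, 16].

Section 4 uses curve selection as in Kurdyka's proof of the Łojasiewicz inequality [11]. That inequality has been applied to other Frank-Wolfe variants [1, 15], with rates depending on its exponent. We need a different inequality, with exponent one and asymptotic constant one.

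The rest of this section fixes notation. Sections 2, 3 and 4 treat the three questions in turn, and Section 5 lists what remains open.

### 1.1 Abs-smooth functions

**Definition 1.1 (Abs-smooth form).** A function $f$ is *abs-smooth* if it is given by
$$z=F(x,z,|z_S|),\qquad f(x)=\varphi(x,z),\tag{3}$$
where $z\in\mathbb R^s$, $S\subset\{1,\dots,s\}$, the maps $F$ and $\varphi$ are $\mathcal C^2$, and $F_i$ depends on $z_j$ and $|z_j|$ only for $j<i$.

The set $S$ indexes the variables that actually enter an absolute value. We keep the form (3) fixed. The *active set* at $x$ is $A(x)=\{i\in S:z_i(x)=0\}$. We write $w_\pm=\max(\pm w,0)$ componentwise, and $e_i$ for the unit vectors.

### 1.2 The abs-linearization

Let $Z,M,L$ be the derivatives of $F$ in its three arguments, and let $a,b$ be the gradients of $\varphi$ in its two arguments, all evaluated at $x$ and $z=z(x)$. The abs-linearization is defined by
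$$\Delta z=Zd+M\Delta z+L\big(|z_S+\Delta z_S|-|z_S|\big),\qquad \Delta f(x;d)=\langle a,d\rangle+\langle b,\Delta z\rangle .$$
It is continuous in $(x,d)$. We use two results of Griewank [4, Proposition 1 and Section 3.2]. For each $x$, one has $\Delta f(x;d)=f'(x;d)$ for all small $d$. Moreover, there is $\gamma>0$ such that, with $\Gamma=\gamma D^2$,
$$|f(x+d)-f(x)-\Delta f(x;d)|\le\gamma\|d\|^2\le\Gamma\alpha^2\tag{4}$$
for $x\in C$, $\alpha\in(0,1]$ and $d\in\alpha(C-x)$.

A signature $\sigma\in\{\pm1\}^S$ is *compatible* with $x$ if $\sigma_iz_i(x)\ge0$ for all $i\in S$. Given such a signature, define $\Sigma:\mathbb R^s\to\mathbb R^S$ by $(\Sigma z)_i=\sigma_iz_i$, let $W=(I-M-L\Sigma)^{-1}$, and put
$$\zeta=|z_S|,\quad B=\Sigma WZ,\quad R=2\Sigma WL,\quad g=a+(WZ)^\top b,\quad c=2(WL)^\top b .$$
Substituting $w=\Sigma(z+\Delta z)$ and $|w|=w+2w_-$ gives
$$w=\zeta+Bd+Rw_-,\qquad \Delta f(x;d)=\langle g,d\rangle+\langle c,w_-\rangle .\tag{5}$$
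The matrix $R$ is strictly lower triangular. Hence (5) has a unique solution $w=w(d)$, which is Lipschitz in $d$ and satisfies $w(0)=\zeta$.

By compactness, there is $\Lambda\ge\max\{1,\Gamma\}$ that bounds the absolute values of all entries of $R$ and $c$ and satisfies
$$|\langle g,d\rangle|,\ \ \|Bd\|_\infty,\ \ \|w(d)-\zeta\|_1\ \le\ \Lambda\alpha\qquad(d\in\alpha(C-x))\tag{6}$$
for all $x\in C$, compatible $\sigma$ and $\alpha\in(0,1]$. In particular, $G\le2\Lambda^2$ and $\max_Cf-\min_Cf\le3\Lambda^2$.

### 1.3 The kink qualification

Let $T(x)$ be the linear space parallel to the smallest face of $C$ containing $x$. We write $B_A$ for the rows of $B$ indexed by $A$.

**Definition 1.2 (LIKQ).** LIKQ holds on $C$ if $B_{A(x)}$ maps $T(x)$ onto $\mathbb R^{A(x)}$ for all $x\in C$ and all compatible $\sigma$.

At interior points this is the condition of [5]. The inequalities describing $C$ need not be independent of each other.

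**Lemma 1.3.** Under LIKQ there is $r\in(0,1]$ with the following property. Let $x\in C$, let $\sigma$ be compatible, and let $A\subset\{i:\zeta_i\le r\}$. For every $y\in\mathbb R^A$ with $\|y\|_\infty\le r$ there is $d$ with $B_Ad=y$ and $x\pm d\in C$.

*Proof.* Otherwise there are counterexamples $(x_k,y_k)$ for $r=1/k$. Along a subsequence, $\sigma$ and $A$ are fixed and $x_k\to x_*$. Then $\sigma$ is compatible with $x_*$ and $A\subset A(x_*)$. By LIKQ and continuity, for large $k$ the equations $B_A(x_k)d_k=y_k$ have solutions $d_k\in T(x_*)$ with $d_k\to0$. Adding $\pm d_k$ does not affect the inequalities of $C$ that are active at $x_*$, and the others are strict near $x_*$. Thus $x_k\pm d_k\in C$ for large $k$, a contradiction. ∎

We call $\kappa=\Lambda/r\ge\Lambda$ the *condition number* and set $\theta=1/(3\kappa^2)$.

## 2 A Frank-Wolfe algorithm with two linear programs per iteration

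### 2.1 Motivating the algorithm

Minimizing the model over the current piece amounts to the LP
$$E=\max\big\{\langle g,x-v\rangle:\ v\in C,\ \ \zeta/\alpha+B(v-x)\ge0\big\}\in[0,\Lambda].\tag{7}$$
Let $\lambda\ge0$ be an optimal multiplier of its last group of constraints, and define
$$h=g-B^\top\lambda,\qquad \omega=\max_{v\in C}\langle h,x-v\rangle\ge0,\qquad \mu=c-\lambda-R^\top\lambda .$$
LP duality gives
$$E=\omega+\langle\lambda,\zeta\rangle/\alpha .\tag{8}$$
The first LP of AASM is the *restricted version* of (7), in which the constraints with $\zeta_i=0$ are equations. Their multipliers may then have either sign, but (8) and $\lambda_i\zeta_i\ge0$ remain valid.

Inserting $Bd=w_+-w_--\zeta-Rw_-$ into (5) yields, for every $d$,
$$\Delta f(x;d)=\langle h,d\rangle-\langle\lambda,\zeta\rangle+\langle\lambda,w_+\rangle+\langle\mu,w_-\rangle .\tag{9}$$
This identity describes all pieces at once. The number $\mu_i$ is the slope behind kink $i$, and $\zeta_i$ measures the distance to that kink. A kink is worth crossing if its slope is negative and large compared with its distance. The crossing may need a much longer step than $\alpha_t$, so the second LP has its own step size.

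**Algorithm 1 (Two-LP Frank-Wolfe).** Given $x_0\in C$ and $\alpha_t\in(0,1]$, set $\rho_0=1$. For $t=0,1,\dots$:

1. Choose $\sigma$ compatible with $x_t$. Solve (7) with $\alpha=\alpha_t$ to obtain $v_t$, $E_t$, $\lambda$ and $\mu$. Set $Y=\{x_t,\ x_t+\alpha_t(v_t-x_t)\}$ and $\rho_{t+1}=\rho_t$.
2. Among the indices with $\zeta_i\le-\rho_t^2\mu_i$, choose $i$ maximizing $-\mu_i$, and put $\nu_t=-\mu_i$. If there is no such index, put $\nu_t=0$. Set $\beta_t=\min\{1,\rho_t\nu_t\}$.
3. If $\beta_t>E_t$, solve
$$\min\big\{\Delta f(x_t;d):\ d\in\beta_t(C-x_t),\ \ w_i(d)\le0,\ \ w_j(d)\ge0\ (j\ne i)\big\}.\tag{10}$$
If this returns $d$ with $f(x_t+d)\le f(x_t)-\beta_t^2$, add $x_t+d$ to $Y$. If it does not, call the iteration a *failure* and set $\rho_{t+1}=\rho_t/2$.
4. Choose $x_{t+1}\in\operatorname{arg\,min}_{y\in Y}f(y)$.

Problem (10) is an LP, because $w_-=-(\zeta+Bd)_i\,e_i$ on its feasible set. The algorithm uses none of the constants $\gamma$, $\Lambda$, $r$.

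### 2.2 Optimality criterion: Bounding the generalized gap

The first LP already gives an upper bound on the exact gap. This step does not require LIKQ.

**Lemma 2.1.** In every iteration and for every $\alpha\in[\alpha_t,1]$,
$$G(x_t,\alpha)\le E_t+\Lambda\nu_t+\frac{\Lambda^2\alpha}{4\rho_t^2}.$$

*Proof.* Step 2 ensures $-\mu_j\le\nu_t+\zeta_j/\rho_t^2$ for all $j\in S$. Let $d\in\alpha(C-x_t)$. If $w_j<0$, then $\zeta_j+(w_j)_-=|w_j-\zeta_j|$, so
$$(w_j)_-\le|w_j-\zeta_j|,\qquad \zeta_j(w_j)_-\le\tfrac14|w_j-\zeta_j|^2 .$$
Now (9), (6) and $\lambda\ge0$ give
$$-\Delta f(x_t;d)\le\alpha\omega+\langle\lambda,\zeta\rangle+\nu_t\Lambda\alpha+\frac{\Lambda^2\alpha^2}{4\rho_t^2}.$$
By (8) and $\alpha\ge\alpha_t$, the first two terms sum to at most $\alpha E_t$. ∎

Under LIKQ the multipliers are bounded, and a negative slope behind a nearby kink can be turned into descent.

**Lemma 2.2.** Under LIKQ, the multipliers of (7) and of its restricted version satisfy $\|\lambda\|_1\le3\kappa^2$ and $\|\mu\|_\infty\le7\kappa^3$.

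*Proof.* Let $A=\{j:\zeta_j\le r\}$ and $A'=S\setminus A$. By (8), $\|\lambda_{A'}\|_1\le\langle\lambda,\zeta\rangle/r\le\kappa$. Lemma 1.3 provides $d$ with $x\pm d\in C$ and $B_Ad=r\operatorname{sign}\lambda_A$. Hence
$$r\|\lambda_A\|_1=\langle g,d\rangle-\langle h,d\rangle-\langle\lambda_{A'},B_{A'}d\rangle\le\Lambda+\omega+\kappa\langle\lambda,\zeta\rangle\le\Lambda+\kappa E\le2\kappa\Lambda .$$
This proves the first bound. The second follows from $|\mu_j|\le\Lambda+(1+\Lambda)\|\lambda\|_1$. ∎

**Lemma 2.3 (Crossing one kink).** Assume LIKQ. If $\beta_t>0$ and $\zeta_i\le\theta\beta_t$, then (10) is feasible and its value is at most $\beta_t(E_t+\theta\mu_i)$.

*Proof.* We omit the index $t$. Let $A=\{j:\zeta_j\le r\}$, which contains $i$. The vector
$$y=-(\zeta_i+\theta\beta)e_i-\theta\beta Re_i$$
satisfies $\|y\|_\infty\le2\Lambda\theta\beta$, since $R_{ii}=0$. By Lemma 1.3 there is $d=2\kappa\theta\beta\,d_0$ with $x\pm d_0\in C$ and $B_Ad=y_A$. As $2\kappa\theta\le1$, we have $x\pm d/\beta\in C$.

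Set $w=\zeta+Bd+\theta\beta Re_i$. Then $w_i=-\theta\beta$, and $w_j=\zeta_j$ for $j\in A\setminus\{i\}$. For $j\notin A$,
$$|w_j-\zeta_j|\le(2\kappa+1)\Lambda\theta\beta\le r\beta\le\beta\zeta_j .$$
Thus $w_-=\theta\beta e_i$. It follows that $w$ solves (5) and that $d$ is feasible for (10). Finally, (9) and (8) give
$$\Delta f(x;d)\le\beta\omega+\beta\langle\lambda,\zeta\rangle+\theta\beta\mu_i\le\beta(E+\theta\mu_i).\qquad∎$$

### 2.3 Convergence results

We exclude accumulation points by the following standard argument.

**Lemma 2.4.** Let $\sum\alpha_t=\infty$, and let $(x_t)$ be a sequence in $C$ for which $f(x_t)$ converges. Let $U$ be a ball centered at $x_*$, and let $\eta>0$. Suppose that
$$\|x_{t+1}-x_t\|\le D\alpha_t,\qquad f(x_{t+1})\le f(x_t)-\eta\alpha_t$$
for all large $t$ with $x_t\in U$. Then $x_*$ is not an accumulation point.

*Proof.* Let $2\delta$ be the radius of $U$. The sequence cannot remain in $U$ forever. Every late visit within distance $\delta$ of $x_*$ is therefore followed by an exit from $U$, during which $f$ drops by at least $\eta\delta/D$. Since $f(x_t)$ converges, there are only finitely many such visits. ∎

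**Theorem 2.5 (Two linear programs suffice).** Let $C$ be a polytope, let $f$ be abs-smooth, and assume LIKQ on $C$. Then Algorithm 1 has the following properties.

1. There are at most $\log_2(18\kappa^3)$ failures. In every other iteration, for all $\alpha\in[\alpha_t,1]$,
$$G(x_t,\alpha)\le19\kappa^4\,\frac{f(x_t)-f(x_{t+1})}{\alpha_t}+100\kappa^8\alpha .\tag{11}$$
2. If $\alpha_t=1/\sqrt{1+t}$, then for every $x_0\in C$ and $t\ge1$,
$$\frac1t\sum_{k=0}^{t-1}G_k\le\frac{300\kappa^8}{\sqrt t}.$$
3. If $\alpha_t\to0$ and $\sum\alpha_t=\infty$, then every accumulation point of $(x_t)$ is first-order minimal.

*Proof.* (1) Suppose that $\rho_t\le1/(9\kappa^3)$ and $\beta_t>E_t$. Lemma 2.2 gives $\beta_t=\rho_t\nu_t$, so $\zeta_i\le\rho_t\beta_t\le\theta\beta_t$. By Lemma 2.3 and (4), the solution of (10) satisfies
$$f(x_t+d)-f(x_t)\le\beta_t^2\,(1-\theta/\rho_t+\Lambda)\le-\beta_t^2,$$
because $\theta/\rho_t\ge3\kappa\ge\Lambda+2$. Hence failures occur only while $\rho_t>1/(9\kappa^3)$. This bounds their number and shows that $\rho_t>1/(18\kappa^3)$ throughout.

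Together with Lemma 2.2, this gives $\nu_t\le18\kappa^3\beta_t$. Lemma 2.1 therefore yields
$$G(x_t,\alpha)\le19\kappa^4\max\{E_t,\beta_t\}+81\kappa^8\alpha\qquad(\alpha_t\le\alpha\le1).\tag{12}$$
Put $\delta_t=f(x_t)-f(x_{t+1})\ge0$. By (4) and Step 4, $E_t\le\delta_t/\alpha_t+\Lambda\alpha_t$. If the iteration is not a failure, then either $\beta_t\le E_t$ or $\beta_t\le\sqrt{\delta_t}\le(\delta_t/\alpha_t+\alpha_t)/2$. Thus $\max\{E_t,\beta_t\}\le\delta_t/\alpha_t+\Lambda\alpha_t$, and (11) follows.

(2) We have $\sum_{k<t}\delta_k/\alpha_k\le3\kappa^2\sqrt t$ and $\sum_{k<t}\alpha_k\le2\sqrt t$. The failures contribute at most $2\kappa^2\log_2(18\kappa^3)\le16\kappa^3$ to $\sum_{k<t}G_k$. Summing (11) over the other iterations gives the claim.

(3) The values $f(x_t)$ are nonincreasing, so they converge and $\delta_t\to0$. Suppose that $x_*\in C$ is not first-order minimal. Then $G(x_*,\alpha)$ is bounded below by a positive constant for all small $\alpha$. We can therefore fix $\alpha,\eta>0$ such that
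$$G(x,\alpha)>19\kappa^4\eta+81\kappa^8\alpha$$
holds at $x=x_*$ and, by continuity, at all points of $C$ in a ball $U$ around $x_*$.

Let $t$ be large and $x_t\in U$. Then (12) gives $\max\{E_t,\beta_t\}>\eta$. The case $\beta_t>E_t$ is impossible, since after the last failure it would imply $\delta_t>\eta^2$. So the second LP is skipped and $E_t>\eta$. Consequently $\|x_{t+1}-x_t\|\le D\alpha_t$ and $\delta_t\ge\eta\alpha_t/2$. Lemma 2.4 completes the proof. ∎

## 3 Local solutions of the piecewise linear subproblem

We return to the iteration (2). A *local solution* at $(x,\alpha)$ is a local minimizer $\hat v$ of $v\mapsto\Delta f(x;\alpha(v-x))$ on $C$ whose computed gap
$$\hat G=-\Delta f(x;\alpha(\hat v-x))/\alpha$$
is at least the value of the restricted version of (7). Every output of AASM is a local solution, because AASM starts with that LP and then descends. By (4), ASFW with local solutions satisfies
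$$f(x_{t+1})\le f(x_t)-\alpha_t\hat G_t+\Gamma\alpha_t^2,\qquad0\le\hat G_t\le G_t.\tag{13}$$

### 3.1 Two counterexamples

Both examples apply to each of the rules $\alpha_t=1/\sqrt{1+t}$ and $\alpha_t=2/(t+2)$.

**Example 3.1 (Local solves fail for a linear function).** Let $C=[-1,1]$ and
$$z_1=x,\qquad z_2=x-x^2,\qquad z_3=|z_2|-(1-x)|z_1|,\qquad f(x)=-x+z_3 .$$
Then $f(x)=-x$ on $C$. At a point $x<0$, the model of $f$ in the variable $y=x+d$ is
$$-y+|(1-2x)y+x^2|-(1-x)|y|-x(y-x).$$
Put $N(x)=-x^2/(1-2x)\in(x,0)$. The model has slope $-1$ to the left of $N(x)$ and slope $1-4x>0$ on $[N(x),0]$. Whenever $N(x)$ is within reach, the first LP of AASM finds it, and AASM stops at this strict local minimizer.

Starting from $x_0=-1$, we obtain by induction
$$x_t=-\frac1{2^{2^t}-1}.$$
Indeed, $N(x_t)$ is within reach because $\alpha_t\ge2^{-2^t}$ implies $x_t+\alpha_t(1-x_t)\ge0$. The iterates converge to the interior point $0$, where $f'=-1$.

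LIKQ fails at $0$ in this example. The next one shows that restoring it is not enough.

**Example 3.2 (Global solves fail under LIKQ).** Let $C$ be the triangle with right vertices $(1,\pm1)$ and left vertex $(-1,\tfrac12)$. For $\varepsilon\in(0,1]$, let
$$f(\xi,\eta)=\eta^2+\varepsilon\big(\xi^4+\min\{\xi,0\}\big).$$
The only kink, $\xi=0$, contains no vertex and crosses the edges transversally, so LIKQ holds. The origin is an interior point and is not first-order minimal. We claim that for small $\varepsilon$, ASFW with global solves converges to it from $x_0=(1,1)$. Ties in a linear subproblem are resolved by choosing a vertex.

Fix $t_0$ such that $\alpha_t\le10^{-3}$ and $\alpha_{t+2}\ge0.99\alpha_t$ for $t\ge t_0$. For $\varepsilon=0$, the iterates satisfy $\xi_t=1$ and
$$|\eta_{t+1}|=\alpha_t-(1-\alpha_t)|\eta_t|\in(0,\alpha_t],\tag{14}$$
by induction and $(1-\alpha_t)\alpha_{t-1}<\alpha_t$. Each of these subproblems has a sharp minimum at a right vertex. For small $\varepsilon>0$, the first $t_0$ steps are therefore unchanged.

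Now let $t\ge t_0$. If $\xi_t\ge2\alpha_t$, the kink is out of reach and the subproblem is linear. Comparing the vertices shows that the left one can be optimal only if $|\eta_t|\le8\xi_t^3$.

Call $t$ *good* if $\xi_t\ge5\alpha_t$; thus $t_0$ is good. If $t$ is good, then so is $t+1$, unless $\xi_t<7\alpha_t$ and the left vertex is chosen. In that case we use the inequality $8\xi^3\le0.01\alpha_t$, valid for $0\le\xi\le10\alpha_t$, and obtain the following steps:

- We have $|\eta_t|\le0.01\alpha_t$, so $\eta_{t+1}\in[0.49\alpha_t,0.51\alpha_t]$ and $\xi_{t+1}\ge\xi_t-1.01\alpha_t$.
- The next vertex is $(1,-1)$, which gives $\eta_{t+2}<-0.4\alpha_t$.
- The vertex after that is $(1,1)$.

Each of the last two steps increases $\xi$ by at least $0.98\alpha_t$, so $t+3$ is good. Hence $\xi_t\ge2\alpha_t$ for all $t\ge t_0$.

From $t_0$ on, the iterates are thus ordinary Frank-Wolfe iterates for the convex function $\eta^2+\varepsilon\xi^4$, whose minimum is zero. The usual estimate $f(x_{t+1})\le(1-\alpha_t)f(x_t)+\Gamma\alpha_t^2$ gives $f(x_t)\to0$, and so $x_t\to0$.

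### 3.2 Nondegenerate problems

Following [5], call $x\in C$ *tangentially stationary* if, for some compatible $\sigma$, there is $\lambda$ supported on $A(x)$ with $g-B^\top\lambda\perp T(x)$. As before, we put $\mu=c-\lambda-R^\top\lambda$.

**Definition 3.3.** Problem (1) is *nondegenerate* if LIKQ holds on $C$, there are at most countably many tangentially stationary points, and every such triple $(x,\sigma,\lambda)$ satisfies $\lambda_i\mu_i\ne0$ for all $i\in A(x)$.

**Proposition 3.4 (Genericity).** Let $F$ be $\mathcal C^{n+1}$. Replace $F$ by $F+q$ and $\varphi$ by $\varphi+\langle p,x\rangle$. For almost every $q\in\mathbb R^s$, LIKQ holds on $C$, and the problem is nondegenerate for almost every $p\in\mathbb R^n$.

*Proof.* It suffices to treat each of the finitely many choices of a signature $\sigma$, a set $A\subset S$ and a relatively open face $\Phi$ of $C$, with parallel space $T$. By Sard's theorem, almost every $q$ is a regular value of
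$$\Phi\times\{z:z_A=0\}\to\mathbb R^s,\qquad(x,z)\mapsto z-F(x,z,\Sigma z).$$
Evaluate all derivatives at $(x,z,\Sigma z)$. The differential is $(d,u)\mapsto W^{-1}(u-WZd)$, and it is onto exactly when $B_AT=\mathbb R^A$. This proves LIKQ. It also shows that the preimage $\mathcal N$ of $q$ is empty or a manifold of dimension $\dim T-|A|$.

Let $g$ be computed with $p=0$. The tangentially stationary points of the given type arise from preimages of $p$ under the $\mathcal C^1$ map
$$\mathcal N\times\mathbb R^A\times T^\perp\to\mathbb R^n,\qquad((x,z),\lambda,u)\mapsto B_A^\top\lambda+u-g .$$
Its domain has dimension $n$. Hence almost every $p$ is a regular value and has countably many preimages. Each equation $\lambda_i=0$ or $\mu_i=0$ can be solved for $\lambda_i$, since $R_{ii}=0$. It therefore defines a $\mathcal C^1$ hypersurface, whose image has measure zero. ∎

On a nondegenerate problem, a local solution with a small step and a small computed gap is automatically global.

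**Lemma 3.5.** Let (1) be nondegenerate. Let $\hat v_k$ be local solutions at $(x_k,\alpha_k)$, where $x_k\to x_*$, $\alpha_k\to0$ and $\hat G_k\to0$. Then $x_*$ is tangentially stationary and first-order minimal, and $\hat v_k$ is a global minimizer for all large $k$.

*Proof.* It suffices to prove this along a subsequence of any given subsequence. We may thus fix $\sigma$ and, by Lemma 2.2, assume that the multipliers $\lambda$ of the restricted version of (7) converge. We omit the index $k$, mark limits by a star, and put $A=A(x_*)$.

For large $k$ and $j\notin A$, both $w_j(d)$ and $(\zeta+Bd)_j$ are positive on $\alpha(C-x)$, so $\lambda_j=0$. On this set, (5) and (9) become
$$w_A=\zeta_A+B_Ad+R_{AA}(w_A)_-,\qquad\Delta f(x;d)=\langle h,d\rangle-\langle\lambda,\zeta\rangle+Q(w_A),\tag{15}$$
where $Q(u)=\langle\lambda_A,u_+\rangle+\langle\mu_A,u_-\rangle$.

By (8), $\omega+\langle\lambda,\zeta\rangle/\alpha\le\hat G\to0$. Thus $x_*$ minimizes $\langle h_*,\cdot\rangle$ on $C$ and is tangentially stationary. By nondegeneracy, $|\lambda_i|$ and $|\mu_i|$ stay away from zero for $i\in A$. As $\lambda_i\zeta_i\ge0$, it follows that $\zeta_A=o(\alpha)$.

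Let $\hat d=\alpha(\hat v-x)$ and $\hat w=w_A(\hat d)$. Fix $i\in A$ and $y=\pm\theta\alpha e_i$. For small $\tau\ge0$, the vector $w^\tau=(1-\tau)\hat w+\tau y$ satisfies
$$w^\tau_-=(1-\tau)\hat w_-+\tau\tilde y,\qquad Q(w^\tau)=(1-\tau)Q(\hat w)+\tau Q'(\hat w;y),$$
with some $\tilde y\in\{0,-y\}$. For large $k$, the vector $y-R_{AA}\tilde y-\zeta_A$ has maximum norm at most $r\alpha$. By Lemma 1.3 it equals $B_Ad_0$ for some $d_0$ with $x\pm d_0/\alpha\in C$.

The step $d^\tau=(1-\tau)\hat d+\tau d_0$ is feasible, and (15) shows that $w_A(d^\tau)=w^\tau$. Therefore
$$\Delta f(x;d^\tau)=(1-\tau)\Delta f(x;\hat d)+\tau\big(\langle h,d_0\rangle-\langle\lambda,\zeta\rangle+Q'(\hat w;y)\big).$$
Local minimality of $\hat v$ and $\langle h,d_0\rangle\le\alpha\omega$ now imply
$$\theta\,Q'(\hat w;\pm e_i)\ge-\hat G-\omega\longrightarrow0 .$$
If $\hat w_i\ne0$, one of these two derivatives equals $-|\lambda_i|$ or $-|\mu_i|$, which is impossible for large $k$. Hence $\hat w=0$. The two derivatives are then $\lambda_i$ and $\mu_i$, so their limits are nonnegative.

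At $x_*$, identity (9) now gives $\Delta f(x_*;d)\ge\langle h_*,d\rangle\ge0$ for small $d\in C-x_*$. Thus $x_*$ is first-order minimal.

Finally, $\hat w=0$ and (15) give $w_A((1-\tau)\hat d+\tau d)=\tau w_A(d)$ for all $d\in\alpha(C-x)$ and $\tau\in[0,1]$. So the model is affine on every feasible segment starting at $\hat d$, and the local minimizer $\hat v$ is global. ∎

**Theorem 3.6 (Local solves on nondegenerate problems).** Let $C$ be a polytope and let (1) be nondegenerate. Run ASFW with arbitrary local solutions and with steps satisfying $\alpha_t\to0$ and $\sum\alpha_t=\infty$.

1. There is $\eta_0>0$ such that $\hat G_t\ge\min\{\eta_0,G_t\}$ for all large $t$.
2. The whole sequence $(x_t)$ converges to a first-order minimal point.
3. If $\alpha_t=1/\sqrt{1+t}$, then $\frac1t\sum_{k<t}G_k=\mathcal O(1/\sqrt t)$.

*Proof.* (1) Otherwise some convergent subsequence has $\hat G_t\to0$ and $\hat G_t<G_t$, contrary to Lemma 3.5.

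(2) Let $X$ be the countable set of points that are tangentially stationary and first-order minimal. By Lemma 3.5 and (13), each $x_*\in C\setminus X$ has an open ball in which the two inequalities of Lemma 2.4 hold for large $t$.

Suppose that $f(x_t)$ does not converge. Choose a level outside $f(X)$ strictly between its lower and upper limits. Finitely many of the balls cover the corresponding level set in $C$. Hence, for large $t$, the value decreases whenever it is close to that level. Since $f(x_{t+1})-f(x_t)\to0$, the level is crossed upwards only finitely often, a contradiction.

Lemma 2.4 now places all accumulation points in $X$. They form a connected set because $\|x_{t+1}-x_t\|\to0$. As $X$ is countable, there is only one.

(3) Summation by parts in (13), as in [12], gives
$$\sum_{k<t}\hat G_k\le\big(\max_Cf-\min_Cf+2\Gamma\big)\sqrt t .$$
By part 1 and $G\le2\Lambda^2$, we have $G_k\le(1+2\Lambda^2/\eta_0)\hat G_k$ for large $k$. ∎

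## 4 The step size $2/(t+2)$

We call $f$ *tame* if the restrictions of $F$ and $\varphi$ to bounded boxes are definable in a common o-minimal structure on the real field. This covers semialgebraic and real-analytic $F$ and $\varphi$.

We use three standard facts [19]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on $(0,\tau_0)$ is $\mathcal C^1$ and monotone on some interval $(0,\tau_1)$.

### 4.1 A substitute for convexity

It is noted in [12] that the rate $\mathcal O(1/t)$ would follow from $\Delta f(x;x_*-x)\le f(x_*)-f(x)$, which can fail. We show that an asymptotic version holds for every tame function on a polytope, if $x_*$ may depend on $x$. The comparison point comes from the tangent of a definable curve. The next lemma shows that this tangent step is almost feasible.

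**Lemma 4.1.** Let $u:(0,\tau_0)\to[0,\infty)$ be bounded and definable. For both signs, $\big(u(\tau)\pm\tau u'(\tau)\big)_-=o(\tau)$ as $\tau\downarrow0$.

*Proof.* The function $\tau u$ is nonnegative, monotone near zero and tends to zero. Hence $u+\tau u'=(\tau u)'\ge0$ near zero.

For the other sign put $\psi=u/\tau$, so that $u-\tau u'=-\tau^2\psi'$. If $\psi$ is nonincreasing near zero, this is nonnegative. Otherwise $\psi$ is nondecreasing and nonnegative, hence bounded near zero. The definable function $\tau\psi'$ has a limit in $[0,\infty]$, and a positive limit would make $\psi$ unbounded. Thus $\tau^2\psi'=o(\tau)$. ∎

For $P\ge0$, $x\in C$ and a compatible $\sigma$, define
$$H_P(x,\sigma)=\max_{d\in C-x}\Big(-\langle g,d\rangle-P\,\|(\zeta+Bd)_-\|_1\Big)\ge0 .$$
By (5), $w_-\le(\zeta+Bd)_-+|R|w_-$, and hence $w_-\le(I-|R|)^{-1}(\zeta+Bd)_-$. For a sufficiently large $P$, independent of $x$ and $\sigma$, we therefore have
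$$\Delta f(x;d)\le\langle g,d\rangle+P\|(\zeta+Bd)_-\|_1 .$$
The right side is convex in $d$ and vanishes at zero. For such $P$ it follows that
$$G(x,\alpha)\ge H_P(x,\sigma)\qquad\text{for all }\alpha\in(0,1].\tag{16}$$

**Theorem 4.2 (Gap inequality).** Let $C$ be a polytope and let $f$ be tame and abs-smooth. For all $P\ge0$, $\bar f\in\mathbb R$ and $\eta\in(0,1)$ there is $\delta>0$ such that
$$H_P(x,\sigma)\ge(1-\eta)\,|f(x)-\bar f|$$
whenever $x\in C$, $|f(x)-\bar f|\le\delta$ and $\sigma$ is compatible with $x$.

*Proof.* Suppose not. Then for some fixed $\sigma$ and some fixed sign, there are violating points with $f(x)=\bar f\pm\tau$ for arbitrarily small $\tau>0$. The set of these $\tau$ is definable, so it contains an interval $(0,\tau_0)$. After shrinking it, we can select violating points $x(\tau)$ that form a definable $\mathcal C^1$ curve.

Along this curve, $z$ solves the smooth system $z=F(x,z,\Sigma z)$. Differentiation gives $z'=WZx'$, and hence $\zeta'=Bx'$ and $\langle g,x'\rangle=\pm1$. For $d=\mp\tau x'(\tau)$ we obtain
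$$\langle g,d\rangle=-\tau,\qquad\zeta+Bd=\zeta\mp\tau\zeta' .$$
By Lemma 4.1, $(\zeta+Bd)_-=o(\tau)$.

Similarly, if $u(\tau)$ is the slack at $x(\tau)$ of one of the linear inequalities describing $C$, then its slack at $x(\tau)+d$ is $u\mp\tau u'$. So each inequality is violated by at most $o(\tau)$. By Hoffman's bound [8], the distance to $C$ is at most a constant times the largest violation. Thus there is $\tilde d\in C-x(\tau)$ with $\|\tilde d-d\|=o(\tau)$.

Since $g$ and $B$ are bounded, inserting $\tilde d$ gives $H_P(x(\tau),\sigma)\ge\tau-o(\tau)$. This contradicts the choice of $x(\tau)$. ∎

### 4.2 Convergence results

As in the convex theory [9], the bound concerns the best gap so far. We prove it for the weighted average
$$\bar G_t=\frac2{t(t+1)}\sum_{k=0}^{t-1}(k+1)G_k\ \ge\ \min_{k<t}G_k .$$

**Theorem 4.3 (The rate $1/t$ without convexity).** Let $C$ be a polytope, let $f$ be tame and abs-smooth, and let $\alpha_t=2/(t+2)$. Consider a run of one of the following methods:

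- (a) ASFW with global solves;
- (b) Algorithm 1, assuming LIKQ;
- (c) ASFW with local solutions, assuming nondegeneracy.

Then $f(x_t)$ converges to some $\bar f$, and
$$\limsup_{t\to\infty}\,t\,|f(x_t)-\bar f|\le4\gamma D^2,\qquad\limsup_{t\to\infty}\,t\,\bar G_t<\infty .$$
In case (a), the second upper limit is at most $16\gamma D^2$.

*Proof.* In each case there are $P\ge0$, $\eta_0>0$ and compatible signatures $\sigma_t$ such that, for large $t$,
$$f(x_{t+1})\le f(x_t)-\alpha_t\min\{\eta_0,H_P(x_t,\sigma_t)\}+\Gamma\alpha_t^2 .\tag{17}$$
For (a) this follows from (4) and (16), and for (c) from (13), (16) and Theorem 3.6. For (b), take $P=3\kappa^2$. By (8) and Lemma 2.2, every $d\in C-x_t$ satisfies
$$-\langle g,d\rangle=-\langle h,d\rangle+\langle\lambda,\zeta\rangle-\langle\lambda,\zeta+Bd\rangle\le E_t+P\|(\zeta+Bd)_-\|_1 .$$
So $H_P\le E_t$, and (17) follows from (4).

By (17), the sequence $f(x_t)+\Gamma\sum_{k\ge t}\alpha_k^2$ is eventually nonincreasing. Hence $f(x_t)$ has a limit $\bar f$, and $\varepsilon_t=f(x_t)-\bar f$ satisfies $\varepsilon_t\ge-4\Gamma/(t+1)$ for large $t$.

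Fix $\eta\in(0,\frac12)$. Theorem 4.2 and (17) give, for large $t$,
$$\varepsilon_{t+1}\le\big(1-(1-\eta)\alpha_t\big)\varepsilon_t+\Gamma\alpha_t^2 .$$
For $u_t=(t+1)\varepsilon_t-4\Gamma/(1-2\eta)$, this implies
$$u_{t+1}\le\Big(1-\frac{1-2\eta}{t+1}\Big)u_t .$$
Thus $\limsup u_t\le0$. Letting $\eta\downarrow0$ proves the first claim.

Summation by parts now gives
$$\sum_{k<t}(k+1)\frac{\varepsilon_k-\varepsilon_{k+1}}{\alpha_k}=\sum_{k<t}(k+1)\varepsilon_k-\frac{t(t+1)}2\varepsilon_t\le(6\Gamma+o(1))\,t,$$
and we also have $\sum_{k<t}(k+1)\alpha_k\le2t$. In case (a), $G_k\le(\varepsilon_k-\varepsilon_{k+1})/\alpha_k+\Gamma\alpha_k$, so $\bar G_t\le(16\Gamma+o(1))/t$. In case (b) we use (11) instead. In case (c) we use (13) and $G_k=\mathcal O(\hat G_k)$. ∎

The size of the constant in Theorem 4.2 matters here, since the recursion yields the rate $1/t$ only if that constant exceeds $1/2$.

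### 4.3 Sharpness

The order $1/t$ for the gap cannot be improved. For $f(x)=x^2$ on $[-1,1]$ and $x_0=1$, the recursion (14) gives $1/(t+1)\le|x_t|\le1/t$ by induction. Hence $G_t\ge2/(t+1)$ for all $t\ge1$.

The restriction to polytopes cannot be dropped either.

**Proposition 4.4.** Let $C$ be a nonempty semialgebraic compact convex set that is not a polytope, and let $\varepsilon\in(0,1)$. There are a concave quadratic $f$, a point $x_0\in C$ and $c_0>0$ such that ASFW with $\alpha_t=2/(t+2)$ satisfies $G_t\ge c_0(t+1)^{-\varepsilon}$ for all $t$.

*Proof.* The support function $\psi(u)=\max_{v\in C}\langle u,v\rangle$ is semialgebraic. It is therefore $\mathcal C^2$ on a dense open set with finitely many components, and there $\nabla\psi(u)$ is the unique maximizer. If its Hessian vanished on this set, $\psi$ would be the support function of finitely many points, and $C$ would be a polytope.

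Hence there are $u_0$ in this set and $u_1$ with $\langle u_1,\nabla^2\psi(u_0)u_1\rangle=1$. Translate $C$ so that $\nabla\psi(u_0)=0$. Then $\chi(y)=\psi(u_0+yu_1)$ satisfies
$$\chi(y)=\tfrac12y^2+o(y^2),\qquad\chi'(y)=y+o(y).$$
Let $\eta=\varepsilon/8$ and
$$f(x)=-\langle u_0,x\rangle-\frac{1-\eta}2\langle u_1,x\rangle^2,\qquad y_t=\langle u_1,x_t\rangle .$$
Start at $x_0=\nabla\psi(u_0+yu_1)$ with a small $y>0$, so that $y_0$ is small and positive. For small $y_t>0$,
$$\langle u_1,v_t\rangle=\chi'((1-\eta)y_t)\in[(1-2\eta)y_t,\ y_t].$$
By induction, $(1-2\eta\alpha_t)y_t\le y_{t+1}\le y_t$. Thus $y_t\ge c_1(t+1)^{-4\eta}$ for some $c_1>0$.

Since $x_t\in C$, we have $\langle u_0,x_t\rangle\le\chi(y_t)-y_t^2$. If $y_0$ is small enough, it follows that
$$G_t=\chi((1-\eta)y_t)-\langle u_0,x_t\rangle-(1-\eta)y_t^2\ge\chi((1-\eta)y_t)-\chi(y_t)+\eta y_t^2\ge\tfrac14\eta^2y_t^2 .\qquad∎$$

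## 5 Summary and outlook

On polytopes and under LIKQ, the global subproblem of ASFW can be replaced by at most two LPs. The rate for the exact gap is retained, and first-order minimality of all accumulation points is gained. Local solves within the unmodified method can fail, but they succeed on nondegenerate problems. For tame functions on polytopes, the steps $2/(t+2)$ give ASFW the asymptotic rate $1/t$ without convexity.

Several points remain open. The powers of $\kappa$ in Theorem 2.5 have not been optimized, and $\kappa$ can be large when kinks are almost dependent or deeply nested. Algorithm 1 has not been tested numerically. Theorem 4.3 does not bound the time after which its estimates apply, and it gives no rate for the gap at the last iterate. Finally, it would be useful to know how far LIKQ can be weakened while keeping a bounded number of LPs per iteration.
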